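# A Counting Proof that Balanced Cliques Characterize PAC Learnability

Claude

*Autonomous unpublished manuscript*

## Abstract

Campbell and Ibaibarriaga proved that a concept class has VC dimension at least $m$ exactly when its weighted contradiction graph of order $m$ contains a *balanced clique* on $2^m$ vertices. Both of their proofs recover a shattered set from the clique inductively. We replace the induction by a single count: adding the weighted degrees at the two ends of one edge of weight $m$ shows that all datasets in the clique have the same support. Separately, we show that in a clique on $2^m$ vertices, the weighted degree of any one vertex decides whether the clique is balanced.

## 1 Introduction

Alon, Moran, Schefler, and Yehudayoff [AMSY24] associated to every concept class a sequence of *contradiction graphs*, and used their cliques to describe private learnability. Campbell and Ibaibarriaga [CI] then weighted each edge by the number of points at which its endpoints disagree. Their central new result, Theorem 4.1 of [CI], says that the VC dimension, and hence PAC learnability, is determined by the cliques whose weights are binomially distributed at every vertex. The purpose of this note is to give a simpler proof of that theorem.

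In **Section 2**, we fix notation and recall the definitions.

In **Section 3**, we prove the theorem in full as **Theorem 3.1**. The argument is as follows. The ends of an edge of weight $m$ are opposite labelings of a set of $m$ points, so a dataset which labels one of these points contradicts exactly one end there. A vertex of a balanced clique contradicts each end $m/2$ times on average, and thus labels $m$ of these $m$ points on average. Hence every vertex labels all of them, and the set is shattered.

In **Section 4**, which is not needed for **Theorem 3.1**, we weaken the hypothesis of balance to a sharp condition on the weighted degree of one vertex (**Theorem 4.1**). **Section 5** poses a question suggested by this result.

### 1.1 Previous Work

We know of two earlier proofs of **Theorem 3.1**, both in [CI]. The first (Section 4.1 there) fixes a vertex $U$ and divides the clique into layers according to the weight of the edge to $U$. It then runs a descending induction, in which each layer is put in bijection with subsets of the support of $U$ and used to exclude vertices with a different support from the next layer. The second (Appendix A there) uses edges of weight $m$ to show that edges of weight $m-1$ preserve the support, transfers this to edges of weight $1$, and then reaches every labeling by flipping one label at a time. We take from [CI] the goal of finding a common support, the observation that an edge of weight $m$ joins opposite labelings, and the easy direction of the theorem.

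More recently, Campbell, Ibaibarriaga, and Reyzin [CIR26] showed that the unweighted graph of order $m$ also determines whether the VC dimension is at least $m$. Their criterion, the existence of a *cube-trace clique*, concerns how every vertex of the graph is attached to the clique. To deduce **Theorem 3.1** from it, one would still have to prove that balanced cliques are cube-trace cliques.

Averaging against a pair of opposite points is a familiar idea in metric geometry. For example, Herman and Pakianathan [HP14] show that a homogeneous compact metric space whose mean distance is half its diameter has a strict antipodal property. The contradiction weight is not a metric. Indeed, our proof works because on an edge of weight $m$ the triangle inequality holds in *reverse*.

## 2 Preliminaries

### 2.1 Learning Theory

Throughout, $\mathcal{C}\subseteq\{-1,+1\}^{\mathcal{X}}$ is a concept class and $m$ is a positive integer. A finite set $X\subseteq\mathcal{X}$ is *shattered* if each of its labelings is the restriction of a concept in $\mathcal{C}$. The supremum of the sizes of shattered sets is $\mathrm{VCdim}(\mathcal{C})$.

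As in [CI], the following classical result translates statements about VC dimension into statements about learning. We use it for nothing else. Learnability here refers to sample complexity, under the usual measurability conventions.

**Lemma 2.1** ([BEHW89]). *The PAC learnable concept classes are exactly those of finite VC dimension.*

### 2.2 Weighted Contradiction Graphs and Balanced Cliques

A *dataset of size $m$* is a sequence $S$ of $m$ labeled examples $(x,y)\in\mathcal{X}\times\{-1,+1\}$. It is *realizable* if some concept in $\mathcal{C}$ agrees with all of them. Its *support* $\mathrm{supp}(S)$ is the set of points which occur in it, so $|\mathrm{supp}(S)|\le m$. A realizable dataset gives each $x\in\mathrm{supp}(S)$ a single label $S(x)$. We allow repeated examples; the proofs are unchanged if repetitions are forbidden or order is ignored.

**Definition 2.1** (Weighted Contradiction Graph, [AMSY24, CI]). *For realizable datasets $S$ and $T$, let*

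$$\omega(S,T)=\big|\{x\in\mathrm{supp}(S)\cap\mathrm{supp}(T): S(x)\neq T(x)\}\big|.$$

*The vertices of $G_m^{(\omega)}(\mathcal{C})$ are the realizable datasets of size $m$. Whenever $\omega(S,T)\geq 1$, the vertices $S$ and $T$ are joined by an edge of weight $\omega(S,T)$.*

**Definition 2.2** (Balanced Clique, [CI]). *A clique $K$ on $2^m$ vertices is* balanced *if, for each $S\in K$ and each $1\le i\le m$, exactly $\binom{m}{i}$ vertices $T\in K$ satisfy $\omega(S,T)=i$.*

## 3 Balanced Cliques Characterize PAC Learnability

In this section, we prove the characterization directly from the definitions.

**Theorem 3.1** ([CI, Theorem 4.1]). *For every concept class $\mathcal{C}$ and every $m\ge1$, the graph $G_m^{(\omega)}(\mathcal{C})$ has a balanced clique on $2^m$ vertices if and only if $\mathrm{VCdim}(\mathcal{C})\ge m$. Consequently, $\mathcal{C}$ is PAC learnable if and only if there is no such clique for all sufficiently large $m$.*

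*Proof.* If $\mathrm{VCdim}(\mathcal{C})\ge m$, then some set of $m$ points is shattered. Its $2^m$ labelings form a balanced clique, since there are $\binom{m}{i}$ ways to change a labeling at exactly $i$ points.

Conversely, let $K$ be a balanced clique on $2^m$ vertices. Since $\binom{m}{m}=1$, there are $U,V\in K$ with $\omega(U,V)=m$. These datasets have size $m$, so they are opposite labelings of one set $X$ of $m$ points. A dataset $T$ therefore contradicts exactly one of $U$ and $V$ at each point of $X\cap\mathrm{supp}(T)$, and neither of them elsewhere. Summing over $K$, and using balance at $U$ and at $V$,

$$\sum_{T\in K}|X\cap\mathrm{supp}(T)|\;=\;\sum_{T\in K}\omega(U,T)+\sum_{T\in K}\omega(V,T)\;=\;2\sum_{i=1}^{m}i\binom{m}{i}\;=\;m\,2^m. \tag{1}$$

The sum on the left has $2^m$ terms, each at most $m$, so every term equals $m$. Thus every $T\in K$ has support $X$. The members of $K$ contradict one another, so they are $2^m$ distinct realizable labelings of $X$. Hence $X$ is shattered.

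It follows that balanced cliques are absent for all large $m$ exactly when $\mathrm{VCdim}(\mathcal{C})<\infty$, and **Lemma 2.1** gives the last assertion. □

Equation (1) does the work of the layer-by-layer induction in the first proof of [CI], and of the support-preservation statements and label-flipping procedure in the second. It treats all vertices of the clique at once, without having to locate any prescribed labeling inside it. The only consequences of balance that it uses are one edge of weight $m$ and the total weight at its two ends.

## 4 One Weighted Degree Determines Balance

The first proof in [CI] uses all $m$ binomial counts at one vertex, while (1) uses one sum at each of two vertices. In this section, we show that one sum at one vertex is enough, at the cost of a short additional argument. For a vertex $U$ of a clique $K$, define its *weighted degree* by

$$d_K(U)=\sum_{T\in K}\omega(U,T).$$

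The proof begins with the standard observation that a clique on $2^m$ vertices partitions a Boolean cube into subcubes. This volume count appears in Iwama's work on satisfiability [Iwa89]; see [AMSY24, CIR26] for the setting of contradiction graphs.

**Theorem 4.1.** *Let $K$ be any clique on $2^m$ vertices in $G_m^{(\omega)}(\mathcal{C})$, and let $U\in K$. Then*

$$d_K(U)=m\,2^{m-1}-\frac12\sum_{T\in K}|\mathrm{supp}(U)\setminus\mathrm{supp}(T)|. \tag{2}$$

*In particular, $K$ is balanced if and only if $d_K(U)\ge m\,2^{m-1}$, and in that case $\mathrm{supp}(U)$ is a shattered set of size $m$.*

*Proof.* Let $\sigma$ be a uniformly random labeling of the finite set $\bigcup_{T\in K}\mathrm{supp}(T)$, and let $E_T$ be the event that $\sigma$ agrees with $T$. These $2^m$ events are disjoint because $K$ is a clique, and $\Pr[E_T]=2^{-|\mathrm{supp}(T)|}\ge2^{-m}$. Hence they partition the probability space, and every support has size exactly $m$.

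Fix $x\in\mathrm{supp}(U)$. Conditioned on $E_T$, the label $\sigma(x)$ equals $T(x)$ if $x\in\mathrm{supp}(T)$, and has mean zero otherwise. Therefore

$$0=\mathbb{E}[\sigma(x)]=2^{-m}\sum_{T\in K:\ x\in\mathrm{supp}(T)}T(x).$$

So exactly half of the members of $K$ which label $x$ contradict $U$ there. Summing over $x$ gives

$$d_K(U)=\frac12\sum_{T\in K}|\mathrm{supp}(U)\cap\mathrm{supp}(T)|,$$

which is (2), since $|\mathrm{supp}(U)|=m$.

If $d_K(U)\ge m2^{m-1}$, then (2) forces every member of $K$ to have the same support as $U$. Thus $K$ consists of all $2^m$ labelings of that support, and is balanced. Conversely, if $K$ is balanced, then $d_K(U)=\sum_i i\binom{m}{i}=m2^{m-1}$. □

The next example shows that the threshold cannot be lowered even by one.

**Example 4.1.** Let $m\ge2$ and $\mathcal{X}=\{x_1,\dots,x_{m-1},u,v\}$. Extend the all-positive labeling of $x_1,\dots,x_{m-1}$ to $v$ in both ways, and extend each other labeling of these points to $u$ in both ways. This gives a set $K$ of $2^m$ pairwise contradictory datasets of size $m$. Let $\mathcal{C}$ consist of the $2^m$ concepts obtained by giving the missing point of each dataset the label $-1$.

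If these $2^m$ concepts shattered $m$ points, each of those points would be positive under exactly $2^{m-1}$ concepts. But $u$ is positive under $2^{m-1}-1$ concepts and $v$ under just one, which leaves only $m-1$ candidates. Hence $\mathrm{VCdim}(\mathcal{C})<m$. On the other hand, (2) gives $d_K(U)=m2^{m-1}-1$ for every $U\in K$ which labels $u$.

## 5 Future Work

By (2), the amount by which a weighted degree falls below $m2^{m-1}$ measures how far the clique is from having a common support. It would be interesting to know exactly how this deficit is constrained by the VC dimension.

**Question 5.1.** *For $1\le d<m$, what is the maximum of $d_K(U)$ over all classes $\mathcal{C}$ with $\mathrm{VCdim}(\mathcal{C})\le d$, all cliques $K$ on $2^m$ vertices in $G_m^{(\omega)}(\mathcal{C})$, and all $U\in K$?*

For $d=m-1$, **Theorem 4.1** and **Example 4.1** show that the answer is $m2^{m-1}-1$.
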